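# Constraint-preconditioned interior-point method with additive complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lukšan and Vlček proved that the conjugate gradient method with a constraint preconditioner solves one Newton system of an interior-point method at a rate governed by $\sqrt\kappa$, where $\kappa$ is the condition number of the preconditioned reduced Hessian. For a convex quadratic problem with $m$ linear inequalities, this bounds the total number of inner iterations by $\sqrt{\kappa m}$ times a logarithm. We show that a rate of the same order can be kept while the barrier terms change, so that the product becomes a sum. Let the objective be smooth and strongly convex on the affine set given by the equality constraints, with a known condition bound $\kappa$, and let a strictly feasible point be given. In exact arithmetic, our method then needs $O(\sqrt\kappa\,\Lambda)$ gradients, $O((\sqrt\kappa+\sqrt m)\Lambda)$ applications of the preconditioner and $O(\sqrt m\,\Lambda)$ decompositions. Here $\Lambda$ is logarithmic in the precision and in the data of the starting point. The result holds for every self-concordant barrier, with its parameter in place of $m$. For bounded feasible sets, we also prove weaker bounds for convex quadratic problems conditioned only along the central path and for nonconvex objectives.

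**Keywords**

Interior-point methods, constraint preconditioners, accelerated gradient methods, self-concordant barriers, complexity

## 1 Introduction

The subject of this paper is the following problem.

(NP): Minimize $f(x)$, $x\in R^n$, subject to $c_I(x)\le0$ and $c_E(x)=0$.

The mapping $c_E$ is affine and its matrix of gradients $A_E$ has full column rank $m_E$. In this section, the $m$ components of $c_I$ are also affine, with matrix of gradients $A_I$. Put $s=-c_I(x)$ and $\varphi(x)=-\sum_i\ln s_i$. The associated barrier problem is as follows.

(IP): Given $\mu>0$, minimize $f(x)+\mu\varphi(x)$ subject to $c_E(x)=0$.

Write $S=\mathrm{diag}(s)$, $U=\mathrm{diag}(u_I)$ and $e=(1,\dots,1)^T$. The optimality conditions of (IP) consist of feasibility and
$$\nabla f(x)+A_Iu_I+A_Eu_E=0,\qquad SUe=\mu e. \tag{1.1}$$
Their linearization has the matrix $K$ below, and $C$ is its constraint preconditioner:
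$$K=\begin{bmatrix}G&A_I&A_E\\A_I^T&-M&0\\A_E^T&0&0\end{bmatrix},\qquad C=\begin{bmatrix}D&A_I&A_E\\A_I^T&-M&0\\A_E^T&0&0\end{bmatrix}. \tag{1.2}$$
Here $G=\nabla^2f(x)$, $M=U^{-1}S$, and $D$ is diagonal and positive definite.

Let the columns of $Z$ form a basis of the null space of $A_E^T$, and put $\tilde G=G+A_IM^{-1}A_I^T$, $\tilde D=D+A_IM^{-1}A_I^T$. Lukšan and Vlček [12, Theorem 3] analyzed the preconditioned conjugate gradient (PCG) method for (1.2). They assume that $Z^T\tilde GZ$ is positive definite and that the last two blocks of the initial residual vanish. The method then finds the primal solution without breakdown in at most $n-m_E$ iterations. Its error decreases R-linearly with quotient $(\sqrt{\kappa_M}-1)/(\sqrt{\kappa_M}+1)$, where $\kappa_M$ is the spectral condition number of $Z^T\tilde GZ(Z^T\tilde DZ)^{-1}$. Related results are given in [4], [5], [6], [9]. In all of them, $M$ is fixed during the iteration.

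Put $X=\{x:c_E(x)=0\}$ and $\|h\|^2=h^TDh$. Our main assumption is that $f$ is differentiable and
$$\frac1{2\kappa}\|x-y\|^2\le f(x)-f(y)-\nabla f(y)^T(x-y)\le\frac12\|x-y\|^2\qquad\forall x,y\in X, \tag{1.3}$$
where $\kappa\ge4$ without loss of generality. The upper constant fixes the scale of $D$, and $G$ may be indefinite on $R^n$. Condition (1.3) gives $\kappa_M\le\kappa$ for every $M$.

Path following for a convex quadratic problem uses of the order of $\sqrt m$ Newton systems, which may be solved inexactly [7], [15]. The theorem of [12] has to be applied to each of them separately. Alternatively, one can use the accelerated projected gradient method [14] and compute each projection by path following. The table compares these bounds, the best known to us for these operations and the logarithmic barrier, with ours. Logarithms are omitted.

| Method | Gradients or products with $G$ | Solves with $C$ | Decompositions of $C$ |
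|---|---|---|---|
| Path following with PCG | $\sqrt{\kappa m}$ | $\sqrt{\kappa m}$ | $\sqrt m$ |
| Accelerated projected gradient | $\sqrt\kappa$ | $\sqrt{\kappa m}$ | $\sqrt{\kappa m}$ |
| Algorithm 1 | $\sqrt\kappa$ | $\sqrt\kappa+\sqrt m$ | $\sqrt m$ |

Under (1.3) and from a strictly feasible point, Theorems 1 and 2 extend the convergence statement of [12, Theorem 3] from one linearization to problems (NP) and (IP) themselves. An iteration costs one gradient and one solve with $C$, as in PCG, and the changes of $M$ cause only an additive overhead.

We do not improve PCG for a single fixed system. Our recurrence needs $\kappa$ as an input, has no finite termination, and has a convergence exponent about four times smaller.

Several ideas are borrowed. The extrapolation and the energy in Lemma 5 are Nesterov's [14]. Accelerated methods with interior proximal terms were studied in [2], and the link between such terms and central paths in [8]. Our iteration can be read as an inertial motion damped by the Hessian of the barrier, a type of dynamics considered in [1]. Section 3 uses Minty's parametrization [13] of a monotone graph. Separating the costs of two terms of an objective is the aim of gradient sliding [11], where both terms satisfy Lipschitz-type conditions. What we believe to be new is the bound on the length of the accelerated trajectory in the barrier metric, and the resulting additive complexity.

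Sections 2–4 treat directions, step-lengths and the initial barrier parameter. The algorithm is stated in Section 5 and analyzed in Section 6. Exact arithmetic is assumed throughout.

## 2 Direction determination

Let $L$ be the null space of $A_E^T$, with the inner product $\langle p,q\rangle=p^TDq$. Primes denote gradients and Hessians with respect to this product. Thus $f'=P\nabla f$, where $P=Z(Z^TDZ)^{-1}Z^T$.

From now on, the feasible set may be any closed convex set $Q\subset X$ with a $\vartheta$-self-concordant barrier $\varphi$, $\vartheta\ge1$. Interiors and balls are taken in $X$. For $m\ge1$ affine or convex quadratic inequalities, the logarithmic barrier has $\vartheta=m$. Put
$$\|h\|_x=\langle\varphi''(x)h,h\rangle^{1/2},\qquad \|g\|_x^*=\sup\{\langle g,h\rangle:\|h\|_x\le1\},\qquad \omega(t)=t-\ln(1+t).$$

We use the following standard facts [14, Sections 4.1–4.2], [15]. If $Q$ contains lines, then $\varphi$ is constant along them and the facts are applied in the quotient space. Let $x\in\operatorname{int}Q$. If $\xi=\|h\|_x<1$, then $x+h\in\operatorname{int}Q$ and
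$$(1-\xi)\|\cdot\|_x\le\|\cdot\|_{x+h}\le\frac{\|\cdot\|_x}{1-\xi},\qquad \|\varphi'(x+h)-\varphi'(x)-\varphi''(x)h\|_x^*\le\frac{\xi^2}{1-\xi}. \tag{2.1}$$
Moreover,
$$\varphi(y)\ge\varphi(x)+\langle\varphi'(x),y-x\rangle+\omega(\|y-x\|_x)\qquad\forall y\in\operatorname{int}Q, \tag{2.2}$$
$$\|\varphi'(x)\|_x^*\le\sqrt\vartheta,\qquad \langle\varphi'(x),y-x\rangle\le\vartheta\qquad\forall y\in Q. \tag{2.3}$$
Inequality (2.2) also holds for the sum of $\varphi$ and a convex quadratic function, with the local norm of that sum.

### 2.1 The linear system

The method works with triples $(x,w,\mu)$, where $x\in\operatorname{int}Q$, $w\in L$ and $\mu>0$. The *proximity* of a triple is
$$\lambda=\|w/\mu-\varphi'(x)\|_x^*.$$
Let $N$ be a self-adjoint operator on $L$ such that
$$0.95\,\mu\varphi''(x)\preceq N\preceq1.05\,\mu\varphi''(x). \tag{2.4}$$
Given $d\in L$, a weight $a>0$ and a step-length $\alpha\ge0$, define $\Delta x,\Delta w\in L$ by
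$$\Delta x+\Delta w/a=\alpha d,\qquad \Delta w=N\Delta x+\mu\varphi'(x)-w. \tag{2.5}$$
Since $I+N/a$ is positive definite, the solution is unique and affine in $\alpha$. By a *solve* we mean one solution of (2.5), together with the evaluation of $\varphi'(x)$ and of a bounded number of local norms. A *step* replaces $(x,w)$ by $(x+\Delta x,w+\Delta w)$.

For affine inequalities, a solve requires exactly one application of the preconditioner. Let $w=PA_Iu_I$, $d=P\hat d$ and $N=\tilde\mu\varphi''(\tilde x)$, and let $\tilde S$ be the slack matrix at $\tilde x$. Then (2.5) is solved by
$$C\begin{bmatrix}\Delta x\\h_I\\h_E\end{bmatrix}=\begin{bmatrix}\alpha\hat d+A_I(u_I-\mu S^{-1}e)/a\\0\\0\end{bmatrix},\qquad M=\frac a{\tilde\mu}\tilde S^2,\qquad u_I^+=\mu S^{-1}e+ah_I, \tag{2.6}$$
with $w+\Delta w=PA_Iu_I^+$. To see this, eliminate $h_I$ and multiply the first row by $P$. Neither $Z$ nor $P$ is ever formed.

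**Lemma 1.** *Let $\lambda$ be finite, let (2.4) and (2.5) hold, and put $\xi=\|\Delta x\|_x$. Then:*

(a) $\langle\Delta w,\Delta x\rangle\ge\mu(0.95\xi^2-\lambda\xi)$.

(b) *If $\alpha=0$, then $\xi\le\lambda/0.95$.*

(c) *If $\xi\le1/20$, then $x+\Delta x\in\operatorname{int}Q$ and the proximity after the step is at most $\xi/9$.*

**Proof.** Part (a) follows from (2.4) and the second equation in (2.5). If $\alpha=0$, then $\langle\Delta w,\Delta x\rangle=-a\|\Delta x\|^2\le0$, so (a) gives (b). For (c), write
$$\frac{w+\Delta w}\mu-\varphi'(x+\Delta x)=\Big(\frac N\mu-\varphi''(x)\Big)\Delta x+\big(\varphi'(x)+\varphi''(x)\Delta x-\varphi'(x+\Delta x)\big).$$
By (2.4) and (2.1), its dual norm at $x$ is at most $(1/20+1/19)\xi$. Passing to $x+\Delta x$ multiplies this bound by at most $20/19$, which gives at most $\xi/9$. □

**Lemma 2.** *If $\lambda\le1/2$, then*
$$\langle w,y-x\rangle\le\mu(\varphi(y)-\varphi(x)+\lambda^2)\qquad\forall y\in\operatorname{int}Q, \tag{2.7}$$
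$$\langle w,y-x\rangle\le3\vartheta\mu\qquad\forall y\in Q. \tag{2.8}$$

**Proof.** Put $t=\|y-x\|_x$. By (2.2), $\langle w,y-x\rangle/\mu\le\varphi(y)-\varphi(x)+\lambda t-\omega(t)$. The maximum of $\lambda t-\omega(t)$ over $t\ge0$ is $-\lambda-\ln(1-\lambda)\le\lambda^2$, which proves (2.7).

For $y\in Q$, the midpoint $q=(x+y)/2$ is interior, and
$$\varphi(q)-\varphi(x)\le\langle\varphi'(q),q-x\rangle=\langle\varphi'(q),y-q\rangle\le\vartheta.$$
Applying (2.7) to $q$ gives $\langle w,y-x\rangle\le2\mu(\vartheta+1/4)\le3\vartheta\mu$. □

### 2.2 Reuse of decompositions

Every step taken below has $\xi\le1/20$. We keep a counter $\zeta$, increased by $\xi$ after each step and by $|\ln(\mu^+/\mu)|$ after each change of $\mu$.

Before a step is computed, we test whether it is the first step, whether $a$ has changed, and whether $\zeta>1/50$. In any of these cases we set $N:=\mu\varphi''(x)$ and $\zeta:=0$, and we decompose the matrix of (2.5). Otherwise the old decomposition is used.

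By (2.1), a step changes $\varphi''$ by a factor between $\exp(-2.2\xi)$ and $\exp(2.2\xi)$. Since $\exp(\pm0.044)\in[0.95,1.05]$, condition (2.4) holds in every solve. The weight $a$ will change only once. Hence the number of decompositions is at most
$$2+50\Big(\sum\xi+\sum|\ln(\mu^+/\mu)|\Big). \tag{2.9}$$

## 3 Step-length selection

Put $\tau=1/\sqrt\kappa\le1/2$. In the main iteration we use the weight $a=\tau$. Thus the block $M$ in (2.6) is about $\sqrt\kappa$ times smaller than in the Newton system. The following procedure increases $x+w/\tau$ by a given vector $d$, with $\mu$ fixed. It does not evaluate $f$.

**Procedure STEP**

$t:=1$.

**while** $t>0$ **do**

1. Solve (2.5) with $a=\tau$ and $\alpha=t$.
2. If $\|\Delta x\|_x>1/20$, also solve (2.5) with $\alpha=0$. By affine interpolation, find $\alpha\in(0,t/2]$ whose solution has $\|\Delta x\|_x=1/50$, and use this solution instead.
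3. Set $x:=x+\Delta x$, $w:=w+\Delta w$, $t:=t-\alpha$.

**end while.**

The interpolation requires one scalar quadratic equation. Part (b) of the next lemma bounds the length of the whole polygonal path in terms of its end points.

**Lemma 3.** *Let STEP start from $(x,w,\mu)$ with $\lambda\le1/180$. Then it is well defined and finite. Let $(x^+,w^+,\mu)$ be its result, $\lambda^+$ the proximity of the result, and $\ell$ the sum of the local norms of the steps taken. Then:*

(a) $x^+-x+(w^+-w)/\tau=d$ *and* $\lambda^+\le\min(1/180,\ell/9)$.

(b) $\langle w^+-w,x^+-x\rangle\ge\mu(0.65\ell^2-\lambda^2)$.

(c) $\varphi(x^+)-\varphi(x)\le1.06\sqrt\vartheta\,\ell$.

(d) *At most $1+100\ell$ solves are used.*

**Proof.** Suppose that the current proximity is at most $1/180$, and let $\xi(\alpha)$ be the local norm of the solution of (2.5). Lemma 1(b) gives $\xi(0)<1/100$. If $\xi(t)>1/20$, then $\xi(t/2)\ge(\xi(t)-\xi(0))/2>1/50$, so the required $\alpha$ exists. By Lemma 1(c), the proximity stays at most $1/180$.

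Index the steps by $j$ and put $\pi_j=\langle\Delta w_j,\Delta x_j\rangle/\mu$. A shortened step has $\xi_j=1/50$, so Lemma 1(a) gives
$$\pi_j\ge(0.95-50/180)\xi_j^2\ge0.67\xi_j^2. \tag{3.1}$$
For every step, (2.5) gives
$$\mu\pi_j/\tau=\alpha_j\langle d,\Delta x_j\rangle-\|\Delta x_j\|^2\le\alpha_j^2\|d\|^2/4. \tag{3.2}$$
By (3.1) and (3.2), the values $\alpha_j$ of shortened steps are bounded away from zero. The procedure therefore ends after some number $J$ of steps, of which the first $J-1$ are shortened, and $\sum_j\alpha_j=1$.

Summing (2.5) and applying Lemma 1(c) to the last step gives (a). There are $2J-1$ solves and $J-1\le50\ell$, which gives (d). By convexity, (2.3) and (2.1), step $j$ increases $\varphi$ by at most $\sqrt\vartheta\,\xi_j/(1-\xi_j)$, which gives (c).

To prove (b), put $h=x^+-x$. The Cauchy–Schwarz inequality gives $\|h\|^2\le\sum_j\|\Delta x_j\|^2/\alpha_j$. By (a) and the equality in (3.2),
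$$\langle w^+-w,h\rangle=\tau(\langle d,h\rangle-\|h\|^2)\ge\mu\sum_j\pi_j/\alpha_j. \tag{3.3}$$
If $\lambda'$ is the proximity before the last step, Lemma 1(a) yields $\pi_J\ge0.7\xi_J^2-\lambda'^2$. For $J=1$, this proves (b).

For $J>1$, we have $\lambda'\le\xi_{J-1}/9$ and $\alpha_J\ge\alpha_{J-1}$. Hence $\lambda'^2/\alpha_J\le\xi_{J-1}^2/(81\alpha_{J-1})$. Together with (3.1) and the Cauchy–Schwarz inequality, this gives
$$\sum_j\pi_j/\alpha_j\ge0.65\sum_j\xi_j^2/\alpha_j\ge0.65\ell^2.$$
Now (b) follows from (3.3). □

## 4 Computation of the initial barrier parameter

We assume that a point $\bar x$ and numbers $0<r\le R$ are given such that
$$\{x\in X:\|x-\bar x\|\le r\}\subset Q,\qquad\|f'(\bar x)\|\le R. \tag{4.1}$$
The point $\bar x$ need not be near the central path. A *correction* is a step (2.5) with $a=1$ and $\alpha=0$.

**Procedure START**

1. Set $x:=\bar x$, $\mu:=rR/\vartheta$ and $w:=\mu\varphi'(\bar x)$.
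2. While $\mu<R^2/\vartheta$, set $\mu:=\min\big(R^2/\vartheta,\,(1+1/(50\sqrt\vartheta))\mu\big)$ and make one correction.
3. Make $\lceil\ln\kappa\rceil$ further corrections.

**Lemma 4.** *Assume (1.3) and (4.1). Procedure START returns a triple $(x_0,w_0,\mu_0)$ with $\mu_0=R^2/\vartheta$, $\lambda_0\le1/180$ and $\lambda_0^2\le\tau$. It uses $O(\sqrt\vartheta\ln(R/r)+\ln\kappa)$ solves and contributes $O(1+\sqrt\vartheta\ln(R/r))$ to (2.9). If $p\in Q$ and $\|p-\bar x\|\le R$, then*
$$\|x_0+w_0-p\|\le2R,\qquad\|f'(p)\|\le2R,\qquad\|x_0-p\|\le3R, \tag{4.2}$$
$$f(x_0)-f(p)+\frac{\tau^2}2\|x_0-p\|^2+\langle w_0,x_0-p\rangle\le9R^2. \tag{4.3}$$

**Proof.** The initial proximity is zero. By (2.3), an increase of $\mu$ raises the proximity by at most $1/50$. The next correction therefore has $\xi\le(1/180+1/50)/0.95<1/20$, and it restores $\lambda\le1/180$. There are at most $1+100\sqrt\vartheta\ln(R/r)$ such corrections.

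By Lemma 1, each final correction divides $\lambda$ by at least eight. Thus $\lambda_0^2\le\tau$, and the local norms of the final corrections have a bounded sum. This proves the operation counts.

Corrections preserve $x+w$. By (2.3) and (4.1), $\|\varphi'(\bar x)\|\le\vartheta/r$, so $\|x_0+w_0-\bar x\|\le R$. This gives the first inequality in (4.2). The second holds because (1.3) makes $f'$ Lipschitz with constant one. Put $b=\|x_0-p\|$. By (2.8),
$$-3R^2\le\langle w_0,x_0-p\rangle=\langle x_0+w_0-p,x_0-p\rangle-b^2\le2Rb-b^2,$$
so $b\le3R$. Finally, $f(x_0)-f(p)\le2Rb+b^2/2$. The left side of (4.3) is therefore at most $4Rb-3b^2/8$, which is at most $9R^2$ for $b\le3R$. □

## 5 Description of the algorithm

**Algorithm 1.**

**Data:** The bound $\kappa\ge4$ and $\tau=1/\sqrt\kappa$. The number $k_0\in\{0,1,\dots,\infty\}$ of reductions of $\mu$.

**Input:** $\bar x$, $r$, $R$ satisfying (4.1).

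**Step 1:** *Initiation.* Compute $(x_0,w_0,\mu_0)$ by START. Set $z_0:=x_0$ and $k:=0$.

**Step 2:** *Extrapolation.* Set $y_k:=(x_k+\tau z_k)/(1+\tau)$ and $d:=y_k-x_k-f'(y_k)$.

**Step 3:** *Barrier parameter.* If $k<k_0$, set $(w,\mu):=(1-\tau)(w_k,\mu_k)$. Otherwise set $(w,\mu):=(w_k,\mu_k)$ and $d:=d-w_k$.

**Step 4:** *Direction and step-length.* Apply STEP to $(x_k,w,\mu)$ and $d$. Denote the result by $(x_{k+1},w_{k+1},\mu_{k+1})$ and the length $\ell$ by $\ell_k$.

**Step 5:** *Update.* Set $z_{k+1}:=x_k+(x_{k+1}-x_k)/\tau$ and $k:=k+1$. Go to Step 2.

In (2.6), one uses $\hat d=D(y_k-x_k)-\nabla f(y_k)$, with $A_Iu_I$ subtracted when $k\ge k_0$. Thus Step 2 needs no solve.

By Lemmas 3 and 4, the algorithm is well defined and all proximities satisfy $\lambda_k\le1/180$. In both cases of Step 3,
$$x_{k+1}=y_k-f'(y_k)-\frac{w_{k+1}-(1-\tau)w_k}\tau. \tag{5.1}$$

## 6 Convergence and complexity

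### 6.1 Strongly convex reduced problems

**Lemma 5.** *Assume (1.3) and (4.1). Let $p\in Q$ and $\|p-\bar x\|\le R$. Define*
$$E_k=f(x_k)-f(p)+\frac{\tau^2}2\|z_k-p\|^2,\qquad \Psi_k=E_k+\langle w_k,x_k-p\rangle,\qquad V_k=\frac{\Psi_k}{\mu_k}+\frac{\lambda_k^2}\tau.$$
*Then $V_0\le10\vartheta$ and*
$$V_{k+1}+\frac{\ell_k^2}{10\tau}\le\begin{cases}V_k+2\tau\vartheta,&k<k_0,\\(1-\tau)V_k,&k\ge k_0.\end{cases} \tag{6.1}$$

**Proof.** Lemma 4 gives $V_0\le9\vartheta+1\le10\vartheta$. Put
$$q=(1-\tau)x_k+\tau p,\qquad h=x_{k+1}-x_k,\qquad g=\frac{w_{k+1}-(1-\tau)w_k}\tau,\qquad\beta=\frac{1-\tau}\tau.$$
Apply (1.3) with base point $y_k$. Use the upper bound at $x_{k+1}$, and the lower bounds at $x_k$ and $p$ with weights $1-\tau$ and $\tau$. Discarding the quadratic term belonging to $x_k$, we get
$$f(x_{k+1})\le(1-\tau)f(x_k)+\tau f(p)+\langle f'(y_k),x_{k+1}-q\rangle+\tfrac12\|x_{k+1}-y_k\|^2-\tfrac{\tau^3}2\|p-y_k\|^2.$$
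By (5.1), the third and fourth terms on the right have the sum
$$\tfrac12\|q-y_k\|^2-\tfrac12\|q-x_{k+1}\|^2+\langle g,q-x_{k+1}\rangle.$$
Steps 2 and 5 give
$$q-y_k=\tau\big(\tau(p-y_k)+(1-\tau)(p-z_k)\big),\qquad q-x_{k+1}=\tau(p-z_{k+1}).$$
Convexity of the squared norm now yields $E_{k+1}\le(1-\tau)E_k+\langle g,q-x_{k+1}\rangle$. Since $q-x_{k+1}=\tau(p-x_{k+1})-(1-\tau)h$, expansion gives
$$\langle g,q-x_{k+1}\rangle=(1-\tau)\langle w_k,x_k-p\rangle-\langle w_{k+1},x_{k+1}-p\rangle-\beta\langle w_{k+1}-w_k,h\rangle.$$
Consequently,
$$\Psi_{k+1}\le(1-\tau)\Psi_k-\beta\langle w_{k+1}-w_k,h\rangle. \tag{6.2}$$
Also, $\lambda_{k+1}\le\ell_k/9$ and $\beta\ge1/(2\tau)$ imply
$$\lambda_{k+1}^2/\tau-0.65\beta\ell_k^2\le-0.3\,\ell_k^2/\tau. \tag{6.3}$$

If $k\ge k_0$, then $\mu_{k+1}=\mu_k$. Insert Lemma 3(b) into (6.2) and use (6.3). Since $\beta\lambda_k^2=(1-\tau)\lambda_k^2/\tau$, this gives the second case of (6.1).

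If $k<k_0$, then STEP starts with $w=(1-\tau)w_k$ and $\mu=\mu_{k+1}=(1-\tau)\mu_k$. This triple has proximity $\lambda_k$. By Lemma 3(b), (c) and (2.7),
$$\begin{aligned}-\beta\langle w_{k+1}-w_k,h\rangle&=-\beta\langle w_{k+1}-w,h\rangle+\langle w,h\rangle\\&\le\mu_{k+1}\big(-0.65\beta\ell_k^2+(\beta+1)\lambda_k^2+1.06\sqrt\vartheta\,\ell_k\big).\end{aligned}$$
As $\beta+1=1/\tau$, inequalities (6.2) and (6.3) give
$$V_{k+1}\le V_k+1.06\sqrt\vartheta\,\ell_k-0.3\,\ell_k^2/\tau.$$
The bound $1.06\sqrt\vartheta\,\ell_k\le0.2\,\ell_k^2/\tau+2\tau\vartheta$ completes the proof. □

**Theorem 1.** *Assume (1.3) and (4.1). Let $x^*$ minimize $f$ on $Q$, and let $\|x^*-\bar x\|\le R$. Run Algorithm 1 with $k_0=\infty$ and put*
$$\varepsilon_k=\Big(13+\frac{2k}{\sqrt\kappa}\Big)\Big(1-\frac1{\sqrt\kappa}\Big)^kR^2,\qquad\delta_k=\sqrt{2\kappa\varepsilon_k}.$$
*Then:*

(a) *No breakdown occurs, and every $x_k$ is strictly feasible.*

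(b) $f(x_k)-f(x^*)\le\varepsilon_k$ *and* $\|x_k-x^*\|\le\delta_k$.

(c) $\|f'(x_k)+w_k\|\le5\delta_k$, *and* $\langle w_k,y-x_k\rangle\le\varepsilon_k$ *for all $y\in Q$.*

(d) *Computing $x_k$ takes $k$ gradients of $f$, $k+O(B_k+\ln\kappa)$ solves and $O(B_k)$ decompositions, where*
$$B_k=\sqrt\vartheta\,\big(1+k/\sqrt\kappa+\ln(R/r)\big).$$

*In particular, let $0<\varepsilon\le R^2$ and $\Lambda=1+\ln(R/r)+\ln(R^2/\varepsilon)$. Then $f(x_k)-f(x^*)\le\varepsilon$ is reached with*
$$O(\sqrt\kappa\,\Lambda)\ \text{gradients},\qquad O((\sqrt\kappa+\sqrt\vartheta)\Lambda)\ \text{solves},\qquad O(\sqrt\vartheta\,\Lambda)\ \text{decompositions}.$$
*All implied constants are absolute.*

**Proof.** (a) This follows from Lemmas 3 and 4.

(b) Use Lemma 5 with $p=x^*$. By (2.8), $V_k\ge E_k/\mu_k-3\vartheta$. Summing (6.1), we obtain
$$\frac{E_k}{\mu_k}+\frac1{10\tau}\sum_{j<k}\ell_j^2\le(13+2k\tau)\vartheta. \tag{6.4}$$
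Since $\mu_k=(1-\tau)^kR^2/\vartheta$, we have $0\le E_k\le\varepsilon_k$. Optimality of $x^*$ and (1.3) give $f(x_k)-f(x^*)\ge\tau^2\|x_k-x^*\|^2/2$. Thus $x_k$, $z_k$ and their convex combination $y_k$ all lie within $\delta_k$ of $x^*$.

(c) The second inequality follows from (2.8). For the first, put $v_k=w_k+f'(x^*)+\tau^2(z_k-x^*)$. We have $y_k-x_{k+1}=\tau(\tau y_k+(1-\tau)z_k-z_{k+1})$, so (5.1) becomes
$$v_{k+1}=(1-\tau)v_k-\tau\big(f'(y_k)-f'(x^*)-\tau^2(y_k-x^*)\big).$$
By (1.3), the function $f-\tau^2\|\cdot-x^*\|^2/2$ is convex on $X$ and has a 1-Lipschitz gradient. The last bracket therefore has norm at most $\delta_k$.

By (4.2), $\|v_0\|\le7R$. Furthermore, $\delta_k\ge10(1-\tau)^{k/2}R$ and $\delta_{k-i}\le(1-\tau)^{-i/2}\delta_k$. Hence
$$\|v_k\|\le0.7\delta_k+\tau\delta_k\sum_{i\ge1}(1-\tau)^{i/2-1}\le(1.7+\sqrt2)\delta_k.$$
It follows that $\|f'(x_k)+w_k\|\le\|v_k\|+(1+\tau^2)\delta_k\le5\delta_k$.

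(d) By (6.4) and the Cauchy–Schwarz inequality,
$$\sum_{j<k}\ell_j\le\sqrt{10\vartheta\,k\tau(13+2k\tau)}=O\big(\sqrt\vartheta(1+k\tau)\big). \tag{6.5}$$
The number of solves follows from Lemma 3(d) and Lemma 4. After START, the variation of $\ln\mu$ is at most $2k\tau$, so (2.9) gives the number of decompositions.

Finally, $\varepsilon_k\le13\exp(-k\tau/2)R^2$. It suffices to take $k=\lceil2\sqrt\kappa\ln(13R^2/\varepsilon)\rceil$. □

If $\bar x$ is not optimal, the value $R=\kappa\|f'(\bar x)\|$ is admissible, after decreasing $r$ if necessary. Indeed, $\|\bar x-x^*\|^2/\kappa\le\langle f'(\bar x),\bar x-x^*\rangle$.

For affine inequalities, part (c) supplies the Lagrange multipliers. Put $b_i=\nabla c_i^T\Delta x/s_i$ in the last step, so that $|b_i|\le1/20$. Formula (2.6) gives
$$u_i^+s_i^+=\mu(1+\gamma_ib_i)(1-b_i),\qquad\gamma_i=\frac{\tilde\mu s_i^2}{\mu\tilde s_i^2}.$$
The argument of Section 2.2, applied to each slack, gives $\gamma_i\in[0.95,1.05]$. Thus $u_I>0$ and $|u_is_i-\mu_k|\le\mu_k/100$ at $x_k$. With
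$$u_E=-(A_E^TD^{-1}A_E)^{-1}A_E^TD^{-1}(\nabla f(x_k)+A_Iu_I),$$
the first residual in (1.1) has $D^{-1}$-norm at most $5\delta_k$. Neither strict complementarity nor linear independence of the active inequalities is required.

The order $\sqrt\kappa$ of the number of gradients cannot be reduced. Even randomized methods need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ matrix–vector products in the worst case to solve positive definite systems with condition number $\kappa$ to relative residual $\varepsilon$ [3, Theorem 1.3].

For problem (IP), the overhead does not depend on the required precision.

**Theorem 2.** *Assume (1.3) and (4.1). Let $k_0$ be finite, $\hat\mu=(1-\tau)^{k_0}R^2/\vartheta$ and $F=f+\hat\mu\varphi$. Suppose that the minimizer $p$ of $F$ satisfies $\|p-\bar x\|\le R$. Then, for all $k\ge k_0$,*
$$F(x_k)-F(p)\le(10+2k_0\tau)\Big(1-\frac1{\sqrt\kappa}\Big)^kR^2.$$
*Computing $x_k$ takes $k$ gradients, $k+O(B_{k_0}+\ln\kappa)$ solves and $O(B_{k_0})$ decompositions.*

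**Proof.** For $k\ge k_0$, inequality (2.7) gives $\hat\mu V_k\ge F(x_k)-F(p)\ge0$. By Lemma 5,
$$V_{k_0}+\frac1{10\tau}\sum_{j<k_0}\ell_j^2\le(10+2k_0\tau)\vartheta,\qquad V_k\le(1-\tau)^{k-k_0}V_{k_0}.$$
This proves the error bound. As in (6.5), it also gives $\sum_{j<k_0}\ell_j=O(B_{k_0})$.

Divide the second case of (6.1) at index $j$ by $(1-\tau)^{j+1-k_0}$ and sum over $j\ge k_0$. The result is
$$\sum_{j\ge k_0}(1-\tau)^{-(j+1-k_0)}\ell_j^2\le10\tau V_{k_0}.$$
The Cauchy–Schwarz inequality gives $\sum_{j\ge k_0}\ell_j\le\sqrt{10V_{k_0}}=O(B_{k_0})$. The counts follow from Lemma 3(d), Lemma 4 and (2.9). □

Every $\hat\mu\in(0,R^2/\vartheta]$ has the required form after $R$ is enlarged by a factor of at most $\sqrt2$. Then $k_0\tau\le\ln(R^2/(\vartheta\hat\mu))$.

### 6.2 Conditioning along the central path

The theorem of [12] allows part of the curvature to come from the barrier. For a convex quadratic problem, it gives the total $\sqrt{\bar\kappa m}$, up to logarithms, whenever the eigenvalues of $Z^T\tilde GZ(Z^T\tilde DZ)^{-1}$ lie in $[1/\bar\kappa,1]$ along the central path. This hypothesis implies $f''\preceq I$ and (6.6) below. We improve the total in this situation too, although $Z^TGZ$ may now be singular. Let $x(\mu)$ minimize $F_\mu=f+\mu\varphi$.

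**Theorem 3.** *Let $f$ be quadratic with $0\preceq f''\preceq I$ on $L$. Assume (4.1), $\operatorname{diam}Q\le R$ and $0<\varepsilon\le R^2$. Let a number $\bar\kappa\ge1$ be given such that*
$$H_\mu:=f''+\mu\varphi''(x(\mu))\succeq I/\bar\kappa\qquad\text{for }\ \varepsilon/(12\vartheta)\le\mu\le R^2/\vartheta. \tag{6.6}$$
*Put $\Lambda=1+\ln\vartheta+\ln(R/r)+\ln(R^2/\varepsilon)$. A feasible point with objective error at most $\varepsilon$ can be computed with*
$$O(\bar\kappa^{1/2}\vartheta^{1/4}\Lambda^2)\ \text{gradients},\qquad O((\bar\kappa^{1/2}\vartheta^{1/4}+\vartheta^{1/2})\Lambda^2)\ \text{solves},\qquad O(\vartheta^{1/2}\Lambda^2)\ \text{decompositions}.$$

**Proof.** Differentiating the optimality condition gives $H_\mu\dot x=-\varphi'(x(\mu))$. By (2.3),
$$\langle H_\mu\dot x,\dot x\rangle\le\sqrt{\vartheta/\mu}\,\langle H_\mu\dot x,\dot x\rangle^{1/2}.$$
Within the range of (6.6), it follows that $\|\dot x\|\le\sqrt{\bar\kappa\vartheta/\mu}$, and so $\|x(4\mu)-x(\mu)\|\le2\sqrt{\bar\kappa\vartheta\mu}$.

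For $\mu=4^{-i}R^2/\vartheta$, $i=0,1,\dots$, we construct points $p_i\in Q$ such that
$$\|p_i-x(\mu)\|\le\sqrt{\bar\kappa\vartheta\mu}. \tag{6.7}$$
We stop at the first $\mu\le\varepsilon/(3\vartheta)$, so all values used lie in the range of (6.6).

Take $p_0=\bar x$. For $i\ge1$, the preceding estimates give $\|p_{i-1}-x(\mu)\|\le4\sqrt{\bar\kappa\vartheta\mu}$. Put $\sigma=1/(64\bar\kappa\sqrt\vartheta)$, and let $p_i$ minimize
$$F_\mu(x)+\frac\sigma2\|x-p_{i-1}\|^2 \tag{6.8}$$
with error at most $\mu\sqrt\vartheta/8$. Comparison with $x(\mu)$ gives $F_\mu(p_i)-F_\mu(x(\mu))\le\mu\sqrt\vartheta/4$.

Put $h=p_i-x(\mu)$ and $t=(\langle H_\mu h,h\rangle/\mu)^{1/2}$. By (2.2) applied to $F_\mu/\mu$,
$$\omega(t)\le\sqrt\vartheta/4\le\sqrt\vartheta\,\omega(1)\le\omega(\sqrt\vartheta).$$
Thus $t\le\sqrt\vartheta$, and (6.6) gives (6.7).

By convexity and (2.3), $\varphi(x(\mu))-\varphi(p_i)\le\sqrt\vartheta\,t\le\vartheta$ and $f(x(\mu))-\min_Qf\le\vartheta\mu$. Therefore $f(p_i)-\min_Qf\le3\vartheta\mu$, which is at most $\varepsilon$ at the last stage.

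It remains to count operations. Divide (6.8) by two and apply Theorem 2 from $\bar x$, with $\kappa=2/\sigma=128\bar\kappa\sqrt\vartheta$ and $\hat\mu=\mu/2$. The hypotheses hold because $\operatorname{diam}Q\le R$ and $\sigma\le1$. We have $k_0\tau=O(\Lambda)$, and $k=O(\sqrt\kappa\,\Lambda)$ iterations give the required error. There are $O(\Lambda)$ stages. □

### 6.3 Nonconvex objective functions

The usual proximal point reduction (see, e.g., [10]) carries Theorem 1 over to objectives with negative curvature on $L$. Call $p\in Q$ *$\varepsilon$-stationary* if the distance of $-f'(p)$ from the normal cone of $Q$ at $p$ is at most $\varepsilon$.

**Theorem 4.** *Assume (4.1) and $\operatorname{diam}Q\le R$. Let (1.3) hold with $1/\kappa$ replaced by $-\rho$, where $0<\rho\le1$ is given. For $\varepsilon>0$, put*
$$T=1+16\rho\,(f(\bar x)-\min\nolimits_Qf)/\varepsilon^2,\qquad\Lambda=1+\ln(R/r)+\ln(1+R/\varepsilon).$$
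*A feasible point within $\varepsilon/(2\rho)$ of an $\varepsilon$-stationary point can be computed with $O(T\rho^{-1/2}\Lambda)$ gradients, $O(T(\rho^{-1/2}+\sqrt\vartheta)\Lambda)$ solves and $O(T\sqrt\vartheta\,\Lambda)$ decompositions.*

**Proof.** Put $\delta=\varepsilon^2/(16\rho)$. For $q\in Q$, let $f_q=f+\rho\|\cdot-q\|^2$. The function $f_q/4$ satisfies the hypotheses of Theorem 1 at $\bar x$, with $\kappa=4/\rho$.

Beginning with $q=\bar x$, compute $q^+\in Q$ with $f_q(q^+)\le\min_Qf_q+\delta$. If $f_q(q^+)<f(q)-\delta$, replace $q$ by $q^+$ and repeat. Each replacement lowers $f$ by more than $\delta$, so at most $T$ subproblems are solved. Theorem 1 gives the stated counts.

At termination, let $p$ minimize $f_q$ on $Q$. Then $\rho\|q-p\|^2/2\le f_q(q)-f_q(p)\le2\delta$, so $2\rho\|q-p\|\le\varepsilon$. The vector $-f'(p)-2\rho(p-q)$ is normal to $Q$ at $p$. Hence $p$ is $\varepsilon$-stationary, and $q$ is the required point. □

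## 7 Conclusions

Under (1.3), the factor $\sqrt\kappa$ in the theorem of Lukšan and Vlček need not be paid for each Newton system. The reason is estimate (6.5): on average, the iterates travel a distance $O(\sqrt\vartheta)$ in the barrier metric per $\sqrt\kappa$ iterations. This distance controls both the additional solves and the decompositions. The number of gradients has the optimal order in $\kappa$, and the number of decompositions matches the standard bound for path following with exact Newton steps.

We do not know whether the factor $\vartheta^{1/4}$ in Theorem 3 can be removed. Nonconvex constraints, infeasible starting points and rounding errors are not covered, and the method has not been tested numerically.
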